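# Simultaneous Search Models with Consumer Fixed Effects: Limits of the Pairwise Rank Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2021) proposes to estimate preferences and search costs in sequential search from a single pair of products, allowing for consumer fixed effects and unknown product-specific match value distributions. That paper asks how the approach can be adapted to simultaneous search. I determine how far it can be adapted when covariates are bounded and the fixed effects may depend on them.

At the original level of generality, consideration sets need not reveal anything. Any conditional distribution of consideration sets with probabilities bounded away from zero is compatible with every direction of the preference and search cost vectors, even if match values must be log-concave and nearly normal. With unrestricted match values and one unobserved product, it is compatible with every value of these vectors.

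The approach survives if two products have similar match value distributions. Under log-concave taste shocks and regularity conditions, including a continuous covariate in each index, an estimator based on that pair has error $O(n^{-1/4}+D)$. Here $n$ is the number of consumers and $D$ is the Wasserstein distance between the two centered distributions. No estimator improves on this rate in a two-product market with low search costs and known normal distributions. In that market, point identification fails whenever the match value variances differ and the fixed effect has a density bounded below on an interval.

## 1 Introduction

People often commit to a list of options before learning how much they like any of them. Students send out their applications together, and drivers request several insurance quotes at once. These lists, or consideration sets, are often recorded, and one would like to know what they reveal about preferences and search costs.

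For consumers who inspect one product at a time, Liu (2021) offers a method that asks little of the researcher. The pairwise maximum rank (PMR) estimator uses the search order within one pair of products, with no data on purchases or on other products. The model has unobserved product quality, an unrestricted consumer fixed effect, and a separate unknown match value distribution for each product. The method rests on the rule of Weitzman (1979), which orders products by an index that involves neither the outside option nor the other products. Liu leaves its adaptation to simultaneous search as an open question.

This paper answers that question for bounded covariates. I keep Liu's utility and search cost specification and change the search protocol. The fixed effect may depend on the covariates, as is usual for fixed effects.

The first result is that no adaptation exists at the same level of generality, even if entire consideration sets are observed. Under sequential search, a better outside option only cuts the search short. With $J$ products and given shocks, it can produce at most $J+1$ nested sets. Under simultaneous search, the outside option changes which part of each match value distribution matters. I construct nearly normal distributions for which the optimal set visits all $2^J$ subsets as the outside option moves along the real line. A scalar fixed effect can then imitate any behavior in which all sets have probability bounded away from zero.

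The second result is an estimator that works when the two products in a pair have similar match value distributions. It needs no knowledge of these distributions and no data on the rest of the market. Under log-concave taste shocks and regularity conditions, its error is of order at most $n^{-1/4}+D$, where $D$ is the distance between the two distributions. The exponent does not depend on the number of covariates.

The third result is that neither term can be improved, even in a two-product market with low search costs and known normal distributions. Two products with the same match value distribution are sure to be searched equally often only if they tie in both utility and search cost. The fixed effect can hide a parameter error of size $h$ from all but a fraction $h^2$ of consumers, those near this double tie. Their search probabilities move by order $h$, so detecting the error requires $nh^4$ to be large. If the variances differ, nobody is near a tie and a small error can be hidden completely.

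Section 2 reviews related work and Section 3 sets out the model. Section 4 gives the impossibility result, and Section 5 gives the estimator and the lower bound. Section 6 treats the scale of the parameters and data on purchases. All proofs are in the appendices.

## 2 Relevant Literature

Simultaneous search goes back to Stigler (1961), and Chade and Smith (2006) study the portfolio problem with heterogeneous options. Empirical work includes De los Santos, Hortaçsu and Wildenbeest (2012), Honka (2014), and Honka and Chintagunta (2017); see Honka, Hortaçsu and Wildenbeest (2019) for a survey. These models are parametric, and equal variances are often imposed to make the portfolio problem tractable. I show that with fixed effects this restriction also matters for identification. I know of no earlier minimax result for simultaneous search. Sato and Shirakawa (2026) characterize feasible inspection probabilities in ordered search when the information structure is unknown, which is a different source of flexibility.

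The estimator builds on the rank-order property of Manski (1975) and Fox (2007). Keeping only observations that nearly match is an idea of Honoré and Kyriazidou (2000), also used by Khan, Ouyang and Tamer (2021) and Liu (2021). Maximum score converges at rate $n^{-1/3}$ (Kim and Pollard, 1990), with a matching lower bound in Mukherjee, Banerjee and Ritov (2021). Matching slows it down (Seo and Otsu, 2018). Here no smoothness is assumed in how the fixed effects depend on covariates. The matching error is controlled by the consumer's optimization instead.

The lower bound uses a device of Chamberlain (2010): if outcome probabilities are linearly independent functions of the fixed effect, its distribution can offset a change in the parameter. Bonhomme (2012) and Davezies, D'Haultfœuille and Mugnier (2023) develop the connection between linear dependence and moment conditions. I prove such independence for the search model and find the rate at which it degenerates.

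Finally, Dütting, Ezra, Feldman and Kesselheim (2021) show that a one-parameter family of submodular problems can have exponentially many solutions. The construction here obtains every subset with independent, nearly identical products and equal costs.

## 3 Model

### 3.1 Model Primitives

As in Liu (2021), consumer $a$ has utility and search cost

$$u_{aj}=x_{aj}'\beta+\xi_j+\nu_a+\eta_{aj}+\epsilon_{aj},\qquad c_{aj}=\exp(z_{aj}'\gamma)$$

for product $j$. Here $\xi_j$ is product quality, $\nu_a$ is the fixed effect, $\eta_{aj}$ is a taste shock, and $\epsilon_{aj}$ is the match value. The consumer knows everything except the match values, including the utility $u_{a0}$ of the outside option. I drop the index $a$ and write

$$v_j=x_j'\beta+\xi_j,\qquad d_j=v_j+\eta_j,\qquad T=u_0-\nu .$$

The researcher observes the covariates $X$ of the products in $\mathcal J=\{1,\dots,J\}$, where $J\ge2$. The market may contain finitely many other products. Let $\tau$ collect $T$ and the pairs $(v_k,c_k)$ of these unobserved products.

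**Assumption 1.** Consumers are iid and $X$ is bounded. Taste shocks are iid across products with an everywhere positive density $f$. The match value $\epsilon_j$ has distribution function $F_j$, finite variance, and an everywhere positive density. Taste shocks and match values are mutually independent and independent of $(X,\tau)$.

The distribution of $\tau$ given $X$ is unrestricted. Bounded covariates are a departure from Liu, who requires one covariate with full support in each index.

### 3.2 The Optimal Strategy

The consumer chooses a set, pays its search costs, sees its match values, and takes the best available option. The chosen set $C$ maximizes

$$V(A)=\int_T^\infty\Big[1-\prod_{j\in A}F_j(u-d_j)\Big]du-\sum_{j\in A}c_j. \tag{1}$$

The integral is the expected gain over the outside option. Two consequences of (1) are used throughout. First, the marginal benefit of adding $j$ to $A$,

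$$\int_T^\infty[1-F_j(u-d_j)]\prod_{k\in A}F_k(u-d_k)\,du,$$

falls as $A$ grows. Second, every $V(A)$ changes by at most $e$ if one $d_j$ or $c_j$ changes by $e$, or if one $F_j$ changes by $e$ in $L^1(\mathbb R)$.

Define the advantage of searching $j$ as $M_j=\max_{A\ni j}V(A)-\max_{A\not\ni j}V(A)$.

**Lemma 1.** Let Assumption 1 hold. Suppose the market has at most $N$ products, match value variances are at most $\bar\sigma^2$, and $c_j\ge\underline c>0$. As a function of $d_j$, $M_j$ is convex, nondecreasing and 1-Lipschitz. Wherever $M_j\ge-\underline c/2$, its right derivative is at least $\underline c^2/(\underline c^2+4N\bar\sigma^2)$.

*Proof.* See Appendix A.

In particular, $M_j\neq0$ almost surely, so the optimal set is unique and $C=\{j:M_j>0\}$.

### 3.3 The Observed Outcome

The data are $(X,C\cap\mathcal J)$ for $n$ consumers. Purchases are not observed, except in Section 6.2.

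It is useful to recall what happens under sequential search. Let $G_j(s)=\mathbb E(\epsilon_j-s)^+$ and $r_j=v_j+G_j^{-1}(c_j)$. Product 1 is the first of the pair $\{1,2\}$ to be searched exactly when $r_1+\eta_1$ exceeds both $r_2+\eta_2$ and a threshold that does not involve the pair (see Armstrong, 2017; Choi, Dai and Kim, 2018). Exchanging $\eta_1$ and $\eta_2$ shows that product 1 is more likely to come first exactly when $r_1>r_2$. This holds for all match value distributions and all distributions of $\tau$ given $X$. The next section shows that simultaneous search has no such property.

## 4 Identification

Let $P(A\mid X)$ be a conditional distribution on the subsets of $\mathcal J$. Call it *interior* if, for some $p_0>0$, $P(A\mid X)\ge p_0$ for all $A$ and $X$. Call $(\beta,\gamma)$ *compatible* with $P$ if some model with these parameters satisfies Assumption 1 and gives $C\cap\mathcal J$ exactly the distribution $P$.

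**Theorem 1.** Fix $J\ge2$ and any distribution of bounded covariates.

(a) Suppose all products are observed. There is $\sigma>0$ with the following property. For every $e>0$, there are a radius $e'>0$ and log-concave match value densities, each within a factor $1\pm e$ of the $N(0,\sigma^2)$ density, such that every $(\beta,\gamma)$ with $\|\beta\|,\|\gamma\|\le e'$ is compatible with every interior $P$, using these densities and normal taste shocks.

(b) Suppose the market also contains one unobserved product. Then every $(\beta,\gamma)$ is compatible with every interior $P$, using any prescribed positive taste shock density.

*Proof.* See Appendix B.

The targets of the PMR estimator are $\beta/\|\beta\|$ and $\gamma/\|\gamma\|$. By part (a), an interior distribution of consideration sets excludes no value of either. It does not even reveal the sign of the price coefficient. Part (b) covers the situation that motivates a pairwise method, in which some products are missing from the data. There, knowing the scale of the parameters and the taste shock distribution does not help.

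The theorem relies on the dependence between $\tau$ and $X$. If they were independent, the probability of searching $j$ would be monotone in $x_j'\beta$ and in $z_j'\gamma$, given the other covariates. That is the kind of restriction exploited by Han (1987).

## 5 Estimator

In this section $\mathcal J=\{1,2\}$. The outcome is

$$S=\mathbb 1\{1\in C\}-\mathbb 1\{2\in C\},$$

and $q(X)=\mathbb E[S\mid X]$. Only consumers who search exactly one product of the pair have $S\ne0$. These are the consumers kept in Liu's empirical application.

The letters $\kappa$ and $L$ denote positive constants that may change from line to line. They depend only on $f$, the distribution of $X$, and the fixed sets and bounds in the assumptions.

### 5.1 A Rank Inequality

**Assumption 2.**
(a) The density $f$ is log-concave.
(b) Match values have mean zero and variance at most $\bar\sigma^2$.
(c) The market has at most $N$ products, each with $|v_j|\le B$ and $0<\underline c\le c_j\le\bar c$.
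(d) $\Pr(|T|\le B\mid X)\ge1/2$.

The zero mean is a normalization, since $\xi_j$ absorbs the mean. Define

$$D=\int|F_1-F_2|,\qquad \Delta v=v_1-v_2,\qquad \Delta c=c_2-c_1 .$$

Positive values of $\Delta v$ and $\Delta c$ favor product 1. Superscripts $+$ and $-$ denote positive and negative parts.

**Lemma 2.** Under Assumptions 1 and 2,

$$|q(X)|\le L\,(|\Delta v|+|\Delta c|+D), \tag{2}$$

$$q(X)\ge\kappa\,(\Delta v^++\Delta c^+)-L\,(\Delta v^-+\Delta c^-+D). \tag{3}$$

*Proof.* See Appendix C.

Exchanging the products gives the mirror image of (3). When $D=0$, a product that is both better and cheaper to search is searched more often, and the gap grows at least linearly.

### 5.2 The Estimator and Its Rate

Let $\Delta x=x_1-x_2$ and $\Delta z=z_2-z_1$. A superscript 1 denotes the first component of a vector, and a tilde denotes the remaining components. The parameter of interest is $\theta_0=(\theta_{0x},\theta_{0z})$, where

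$$\theta_{0x}=(\xi_1-\xi_2,\ \tilde\beta)/\beta^1,\qquad \theta_{0z}=\tilde\gamma/\gamma^1 .$$

For a candidate $\theta$, define

$$I^x(\theta)=\Delta x^1+(1,\Delta\tilde x')\theta_x,\qquad I^z(\theta)=\Delta z^1+\Delta\tilde z'\theta_z .$$

Thus $\Delta v=\beta^1I^x(\theta_0)$ and $\log(c_2/c_1)=\gamma^1I^z(\theta_0)$. Let $w=(\Delta\tilde x,\Delta\tilde z)$.

**Assumption 3.**
(a) $\beta^1$ and $\gamma^1$ lie in a fixed compact subset of $(0,\infty)$, and $\theta_0$ lies in a known compact box $\Theta$ with nonempty interior.
(b) Given $w$, the pair $(I^x(\theta),I^z(\theta))$ has a bounded density that is bounded away from zero on a fixed neighborhood of the origin. Both bounds are uniform in $w$ and $\theta\in\Theta$.
(c) For a known $w_0>0$ and every vector of signs $s$, the cell $W_s=\{w:s_kw_k\ge w_0\text{ for all }k\}$ has positive probability.

The first components could be minus price and distance. The other covariates may be discrete.

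Set $h=n^{-1/4}$ and define

$$Q_s(\theta)=\frac1n\sum_{a=1}^nS_a\,\mathbb 1\{w_a\in W_s\}\,\mathbb 1\{|I_a^x(\theta)|\le h,\ |I_a^z(\theta)|\le h\}.$$

The estimator $\hat\theta$ minimizes $\max_s|Q_s(\theta)|$ over the regular grid of mesh $h$ in $\Theta$ that starts at a corner of $\Theta$. It selects consumers for whom the candidate predicts a double tie, and checks in each cell that they search the two products equally often.

**Theorem 2.** Under Assumptions 1–3, $\ \mathbb E\|\hat\theta-\theta_0\|\le L\,(n^{-1/4}+D)$.

*Proof.* See Appendix D.

There is no conflict with Theorem 1(a). That construction shrinks the covariate effects and taste shocks along with $D$, whereas Assumption 3 keeps $\beta^1$ and $\gamma^1$ away from zero and $f$ is fixed.

### 5.3 The Lower Bound

One might hope to do better by knowing the distributions and observing the whole market. I now grant the researcher both.

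**Assumption 4.** The market contains only products 1 and 2. Taste shocks are $N(0,1)$, and $\epsilon_j\sim N(0,\sigma_j^2)$ with $0<\underline\sigma\le\sigma_j\le\bar\sigma$. With $\beta^1,\gamma^1,\xi_2$ held fixed, Assumption 2(c) holds at every $\theta\in\Theta$. Given $X$, the variable $T$ has a density bounded below by a fixed positive constant on a fixed closed interval $\mathcal T\subseteq[-B,B]$ of positive length.

The true fixed effect may be independent of the covariates. What matters is that the researcher does not know this.

**Theorem 3.** Let Assumptions 1–4 hold with $\bar c<\underline\sigma/\sqrt\pi$. For every $\theta_1\in\Theta$ there is an alternative model that satisfies Assumptions 1–3 and differs from the true model only in having parameter $\theta_1$ and another distribution of $T$ given $X$, such that:

(a) If $\|\theta_1-\theta_0\|\le\kappa D$, the two models give the same distribution of $(X,C)$.

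(b) If $\|\theta_1-\theta_0\|\le\kappa n^{-1/4}$, the two distributions of the sample are within $1/2$ in total variation.

Consequently, every estimator of any coordinate of $\theta$ has expected absolute error at least $\kappa(n^{-1/4}+D)$ in the true model or in one of these alternatives.

*Proof.* See Appendix E.

The condition on $\bar c$ ensures that some consumers search both products. In this market $D=\sqrt{2/\pi}\,|\sigma_1-\sigma_2|$, so Theorems 2 and 3 show that the minimax error is of exact order

$$n^{-1/4}+|\sigma_1-\sigma_2|.$$

The estimator of Section 5.2 attains this order without using normality.

## 6 Extensions

### 6.1 The Scale of the Parameters

Theorem 1(a) makes the covariate effects small relative to search costs. When all products are observed, some restriction of this kind is necessary. For two products the threshold can be found exactly.

**Proposition 1.** Suppose the market consists of two observed products with bounded covariates. Suppose that under $(\beta,\gamma)$ the support of $(\Delta x'\beta,c_1,c_2)$ is $I\times[\underline c,\bar c]^2$, where $I$ is an interval of length $R$.

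(a) If $R+(\bar c-\underline c)<\underline c$, then $(\beta,\gamma)$ is compatible with every interior $P$.

(b) If $R+(\bar c-\underline c)>\underline c$, then $(\beta,\gamma)$ is incompatible with some interior $P$.

*Proof.* See Appendix F.

A parameter value thus becomes refutable once the variation it implies in relative utility and in search cost adds up to more than the cost of the cheapest search.

### 6.2 If Purchases Are Observed

Theorem 1 does not cover purchases. However, purchase data cannot improve the rate in Theorem 2 in general.

**Proposition 2.** Let Assumptions 1–4 hold with $\underline c>\bar\sigma/\sqrt\pi$, so that nobody searches both products. Then the conclusions of Theorem 3 hold when the data also record each consumer's purchase.

*Proof.* See Appendix G.

## 7 Conclusion

The generality of the pairwise rank approach is specific to sequential search. Under simultaneous search with bounded covariates, consumer fixed effects and product-specific match value distributions can together explain any interior distribution of consideration sets. If one pair of products shares a match value distribution, the normalized parameters can be recovered at rate $n^{-1/4}$ under the conditions of Section 5, and this rate cannot be improved in general.

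Two questions remain. One is how much can be recovered from covariates with unbounded support. The other is whether purchases improve the rate in markets where consumers often search several products.

## Appendix A: Proof of Lemma 1

If $j\in A$, then $V(A)$ is convex, nondecreasing and 1-Lipschitz in $d_j$. Otherwise it does not depend on $d_j$. This gives the first claim.

Suppose $M_j\ge-\underline c/2$. Let $A$ be the best set containing $j$, and put

$$Y=\Big(d_j+\epsilon_j-\max\big\{T,\max_{k\in A\setminus\{j\}}(d_k+\epsilon_k)\big\}\Big)^+ .$$

Taking expectations over match values, $\mathbb EY-c_j=V(A)-V(A\setminus\{j\})\ge M_j$. Hence $\mathbb EY\ge\underline c/2$. Since $Y$ is 1-Lipschitz in each match value, the Efron–Stein inequality gives $\operatorname{Var}Y\le N\bar\sigma^2$. By the Cauchy–Schwarz inequality,

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{(\mathbb EY)^2+N\bar\sigma^2}\ge\frac{\underline c^2}{\underline c^2+4N\bar\sigma^2}.$$

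The left side is $\partial V(A)/\partial d_j$, which is at most the right derivative of $M_j$. ∎

## Appendix B: Proof of Theorem 1

**Lemma 3.** Let $P(A\mid X)\ge p_0$ for all $A$ and $X$. Suppose that for each $A\subseteq\mathcal J$ there is a value $\tau_A$ such that $\Pr(C\cap\mathcal J=A\mid X,\tau=\tau_A)\ge1-p_0/4$ for all $X$. Then some distribution of $\tau$ given $X$ generates $P$ exactly.

*Proof.* Fix $X$. Let $\Pi$ be the stochastic matrix whose row $A$ is the outcome distribution at $\tau_A$. On row vectors with the $\ell_1$ norm, $\mathrm{Id}-\Pi$ has norm at most $p_0/2$. Hence $\mu=P\sum_{k\ge0}(\mathrm{Id}-\Pi)^k$ solves $\mu\Pi=P$ and satisfies $\|\mu-P\|_1\le p_0$. Its entries are therefore nonnegative, and they sum to one because $\Pi$ is stochastic. It is measurable in $X$. Give $\tau_A$ probability $\mu_A$. ∎

Set $\xi_j=0$ in both parts below.

### Proof of part (a)

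*Step 1: identical products.* Start with $d_j=0$, $c_j=1$ and $F_j=F$, the $N(0,\sigma^2)$ distribution function. At $T=t$, the benefit of the $k$th search is $b_k(t)=\int_t^\infty F^{k-1}(1-F)$. It is continuous, strictly decreasing in both $t$ and $k$, and tends to zero as $t\to\infty$.

The limit $b_J(-\infty)$ is proportional to $\sigma$. Choose $\sigma$ so that it exceeds 1. The equations $b_k(t_k)=1$ then define $t_1>\dots>t_J$. Put $t_0=\infty$ and $t_{J+1}=-\infty$. For $t\in(t_{k+1},t_k)$, the optimal sets are exactly those of size $k$. Choose distinct points $\tau_A\in(t_{|A|+1},t_{|A|})$, one for each $A\subseteq\mathcal J$.

*Step 2: breaking the ties.* The functions $F^{|A|-1}\mathbb 1_{[\tau_A,\infty)}$, for nonempty $A$, are linearly independent because they jump at different points. Integration against them therefore maps the smooth compactly supported functions onto $\mathbb R^{2^J-1}$. Choose such functions $g_j$ with

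$$\int_{\tau_A}^\infty F^{|A|-1}g_j=\mathbb 1\{j\in A\}\qquad\text{for all nonempty }A,$$

and set $F_j=F-\lambda g_j$.

As $\lambda\downarrow0$, the ratio of $F_j'$ to $F'$ tends uniformly to 1, and $(\log F_j')''$ tends uniformly to $-1/\sigma^2$. For small $\lambda$, the $F_j$ are thus distribution functions with the required densities.

Let $T=\tau_A$, and let $A'$ have the same size as $A$. Expanding (1) gives

$$V(A')=\text{constant}+\lambda\,|A'\cap A|+O(\lambda^2),$$

where the constant does not depend on $A'$. Sets of other sizes are strictly worse at $\lambda=0$. Fix $\lambda$ so small that, for every $A$, the set $A$ beats all others at $\tau_A$ by at least $\lambda/2$.

*Step 3: covariates and shocks.* The set $A$ remains optimal at $\tau_A$ if all $|d_j|$ and $|c_j-1|$ are below $\lambda/(8J)$. Choose $e'$ so that $|x_j'\beta|$ and $|c_j-1|$ are below $\lambda/(16J)$ whenever $\|\beta\|,\|\gamma\|\le e'$. Given $P$, take normal taste shocks with variance so small that all $|\eta_j|<\lambda/(16J)$ with probability at least $1-p_0/4$. Lemma 3 applies. ∎

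### Proof of part (b)

Label the unobserved product $J+1$. Choose $K\ge1$ so that $1/K\le c_j\le K$ for all $j\le J$ and so that, for every $X$, the event

$$|d_1|,\dots,|d_J|,|\eta_{J+1}|\le K$$

has probability at least $1-p_0/4$. Work on this event.

List the nonempty subsets of $\mathcal J$ as $A_1,\dots,A_m$. Put $\lambda=1/(16mK^2)$, $s_0=0$, and $s_i=\lambda^{m+1-i}$ for $1\le i\le m$. Choose $\ell$ so large that the decreasing numbers $g_i=4K/(\ell s_i)$ are all at most $1/(4K^2)$.

*Step 1: the observed products.* For $j\le J$, let $\epsilon_j$ be supported on $\{0,-\ell,\dots,-m\ell\}$. On $[-i\ell,-(i-1)\ell)$, let $1-F_j$ equal $s_i$ if $j\in A_i$ and $s_{i-1}$ otherwise. This defines a distribution function.

Take $T=-i\ell$ and ignore product $J+1$ for the moment. When all $d_j=0$, the marginal benefit of $j\in A_i$ to any set is at least $\ell s_i(1-\lambda)^{J-1}\ge\ell s_i/2$. The marginal benefit of $j\notin A_i$ is at most $m\ell s_{i-1}\le m\lambda\ell s_i$. Moving every $d_j$ by at most $K$ moves each expected maximum by at most $K$, and each marginal benefit by at most $2K$.

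*Step 2: the unobserved product.* Put $H=m\ell+2K+2$. Let $\epsilon_{J+1}$ be supported on $\{0,-2H,\dots,-2mH\}$ with $\Pr(\epsilon_{J+1}\le-2iH)=g_i$. Define $\tau_{A_i}$ by

$$T=-i\ell,\qquad v_{J+1}=(2i-1)H,\qquad c_{J+1}=1 .$$

With probability $g_i$, the value $d_{J+1}+\epsilon_{J+1}$ is below $T$. Otherwise it exceeds every other option by at least 2. The marginal benefit of product $J+1$ is thus at least $3/2$, so it is searched.

Its presence multiplies the marginal benefits in Step 1 by $g_i$. They become

$$\text{at least }\ 2K-2Kg_i\ge\tfrac32K\ \text{ for }j\in A_i,\qquad \text{at most }\ 4Km\lambda+2Kg_i\le\tfrac3{4K}\ \text{ for }j\notin A_i .$$

Hence $A_i\cup\{J+1\}$ beats every other set by at least $1/(4K)$. For the empty set, take $T=K$, $v_{J+1}=0$ and $c_{J+1}=1$, so that all benefits vanish.

*Step 3: smoothing.* Add independent normal noise to each match value, with variance so small that no $V(A)$ changes by more than $1/(10K)$. The optimal sets are unchanged and Assumption 1 holds. Lemma 3 applies. ∎

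## Appendix C: Proof of Lemma 2

Fix $X$. The distribution of $\tau$ given $X$ is held fixed in all comparisons below.

*Step 1: stability.* A log-concave density is bounded. Lemma 1 therefore gives $\Pr(|M_j|\le e\mid X)\le Le$ for every $e\ge0$. A change that moves every $V(A)$ by at most $e$ moves $M_j$ by at most $2e$, and so moves $q$ by at most $Le$.

If $F_1=F_2$ and $\Delta v=\Delta c=0$, then $q=0$ by symmetry. This proves (2). For (3), replace $F_2$ by $F_1$, replace $v_1$ by $v_2$ if $\Delta v<0$, and replace $c_1$ by $c_2$ if $\Delta c<0$. It remains to show that $q\ge\kappa(\Delta v+\Delta c)$ when $F_1=F_2$ and $\Delta v,\Delta c\ge0$.

*Step 2: a favorable event.* Let $\mathcal G$ be the event that $|T|\le B$ and $\eta_k\le0$ for all $k\ge3$. It has probability at least $\kappa$ and is independent of $(\eta_1,\eta_2)$. For a large constant $K$, two things hold on $\mathcal G$, whatever the costs in $[\underline c,\bar c]$:

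- A product with $d_j\le-K$ is not searched, since its benefit is at most $\bar\sigma^2/(K-B)<\underline c$.
- If $d_2\le-K$ and $d_1\ge K$, product 1 is searched, since its marginal benefit is at least $K-B-N\bar\sigma>\bar c$.

*Step 3: equal costs.* First give both products the cost $c_2$. If exactly one of them is searched, it is the one with the larger $d_j$, since otherwise exchanging them would raise $V$. The probability $p(d,d')$ that exactly one is searched, given $(d_1,d_2)=(d,d')$, is symmetric almost everywhere. Hence

$$q=\iint_{d>d'}p(d,d')\big[f(d-v_1)f(d'-v_2)-f(d'-v_1)f(d-v_2)\big]\,\mathrm dd\,\mathrm dd' .$$

Let $\psi=-\log f$, which is convex. The logarithm of the ratio of the two terms in brackets is

$$\int_{v_2}^{v_1}[\psi'(d-v)-\psi'(d'-v)]\,dv\ \ge\ 0 .$$

The derivative $\psi'$ is positive far to the right and negative far to the left. For large $K$, the integral is therefore at least $\kappa\Delta v$ on $[K,K+1]\times[-K-1,-K]$. On this square the densities are bounded below and $p\ge\Pr(\mathcal G\mid X)$. Thus $q\ge\kappa\Delta v$.

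*Step 4: lowering one cost.* Now lower $c_1$ by $\Delta c$. All sets containing product 1 gain the same amount, so the choice changes only if product 1 enters. In that case $S$ moves from a nonpositive to a nonnegative value. Hence $S$ never falls.

On $\mathcal G\cap\{d_2\le-K\}$, $S$ rises by one whenever $-\Delta c<M_1<0$ before the change. By Step 2, this $M_1$ is at most $-\Delta c$ at $d_1=-K$ and at least 0 at $d_1=K$. It is monotone and 1-Lipschitz, so $S$ rises on an interval of $d_1$ of length at least $\Delta c$ inside $[-K,K]$. Thus $q$ rises by at least $\kappa\Delta c$. ∎

## Appendix D: Proof of Theorem 2

Since $\Theta$ is bounded, we may assume that $n$ is large. For $\theta\in\Theta$, put $t_x=\|\theta_x-\theta_{0x}\|_1$, $t_z=\|\theta_z-\theta_{0z}\|_1$ and $t(\theta)=t_x+t_z$.

*Step 1: the population criterion.* By Assumption 3, the event selected by $Q_s(\theta)$ has probability between $\kappa h^2$ and $Lh^2$. Also, $\Delta v$ and $\Delta c$ equal $I^x(\theta_0)$ and $I^z(\theta_0)$ times factors between $\kappa$ and $L$. On the selected event, both indices are at most $h+Lt(\theta)$ in absolute value. By (2),

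$$\max_s|\mathbb EQ_s(\theta)|\le Lh^2\,(t(\theta)+h+D). \tag{4}$$

Suppose the intercept component of $\theta_0-\theta$ is nonnegative, and let $s$ be the signs of its other components. On the selected event,

$$I^x(\theta_0)\ge\kappa t_x-h,\qquad I^z(\theta_0)\ge\kappa t_z-h .$$

By (3), $q\ge\kappa t(\theta)-L(h+D)$ there. If the intercept component is negative, use the opposite signs and the mirror image of (3). In both cases, for a constant $\kappa_1>0$,

$$\max_s|\mathbb EQ_s(\theta)|\ge h^2\,[\kappa_1t(\theta)-L(h+D)]. \tag{5}$$

*Step 2: sampling error.* The summands of $Q_s(\theta)$ are bounded by 1 and have variance at most $Lh^2$. Since $nh^4=1$, Bernstein's inequality gives, for $y\ge h$,

$$\Pr\big(|Q_s(\theta)-\mathbb EQ_s(\theta)|>h^2y\big)\le2\exp\Big(-\frac{(y/h)^2}{L(1+y)}\Big)\le2e^{-\kappa y/h}.$$

Fix $b\ge1$ and apply this with $y=\kappa_1t(\theta)/2+bh$. The sum of $e^{-\kappa t(\theta)/h}$ over a grid of mesh $h$ is bounded by a constant. With probability at least $1-Le^{-\kappa b}$, the deviation is therefore at most $h^2[\kappa_1t(\theta)/2+bh]$ for all grid points and all $s$.

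*Step 3: conclusion.* Some grid point $\theta^*$ has $t(\theta^*)\le Lh$. On the event of Step 2, (4) and (5) give

$$\tfrac12\kappa_1t(\hat\theta)-L(h+D)-bh\ \le\ h^{-2}\max_s|Q_s(\hat\theta)|\ \le\ h^{-2}\max_s|Q_s(\theta^*)|\ \le\ L(h+D)+bh .$$

Hence $\Pr\big(t(\hat\theta)>L(bh+D)\big)\le Le^{-\kappa b}$ for all $b\ge1$. Integrating over $b$ proves the theorem. ∎

## Appendix E: Proof of Theorem 3

The vector $\omega=(v_1,c_1,\sigma_1,v_2,c_2,\sigma_2)$ ranges over a compact box. Measure the difference between the two products by

$$\rho(\omega)=|v_1-v_2|+|c_1-c_2|+|\sigma_1-\sigma_2| .$$

Let $P_\emptyset,P_1,P_2,P_{12}$ be the probabilities of the four sets, given $\omega$ and $T=t$. For $\rho>0$, define

$$\Gamma(t;\omega)=\Big(1,\ P_\emptyset,\ P_{12},\ \frac{P_1-P_2}{\rho}\Big)',\qquad \Sigma(\omega)=\int_{\mathcal T}\Gamma\,\Gamma'\,dt .$$

**Lemma 4.** The four probabilities are Lipschitz in $\omega$, uniformly in $t$, and are bounded away from zero for $t\in\mathcal T$. The vector $\Gamma$ is bounded, and the smallest eigenvalue of $\Sigma(\omega)$ is bounded away from zero.

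*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\Psi$ be the $N(0,1/2)$ distribution function.

*Step 1: conditioning on the average shock.* Put $m=(\eta_1+\eta_2)/2-t$ and $k=(\eta_1-\eta_2)/2$. These are independent, with $m\sim N(-t,1/2)$ and $k\sim N(0,1/2)$. The choice depends on $(\eta_1,\eta_2,t)$ only through

$$d_1-t=v_1+m+k,\qquad d_2-t=v_2+m-k .$$

So the probability $p_A(m;\omega)$ of set $A$ given $m$ does not depend on $t$, and $P_A=\mathbb E\,p_A(m;\omega)$.

With two products,

$$M_1=V(\{1\})+\big[V(\{1,2\})-V(\{1\})\big]^+-\big[V(\{2\})\big]^+ .$$

The expression in the first bracket is smaller than the one in the second and increases more slowly in $d_2$. Hence $M_1$ is nonincreasing in $d_2$. By Lemma 1, for fixed $m$ and small $e$, the set $\{k:|M_1|\le e\}$ has length at most $Le$. The same holds for $M_2$.

Each $V(A)$ is Lipschitz in $\omega$, so each $p_A$ is Lipschitz in $\omega$, uniformly in $m$. Since $p_1=p_2$ when $\rho=0$, the ratio $(p_1-p_2)/\rho$ is bounded.

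*Step 2: explicit formulas.* Recall that $r_j=v_j+G_j^{-1}(c_j)$, and put $m_0=-(r_1+r_2)/2$. We have $V(\{1\})\ge0$ exactly when $m+k+r_1\ge0$, and $V(\{2\})\ge0$ exactly when $m-k+r_2\ge0$.

If both products are searched, both inequalities hold. Their left sides add up to $2(m-m_0)$, so $V(\{1\})\le2(m-m_0)$. Optimality also requires

$$0\le V(\{1,2\})-V(\{2\})=V(\{1\})-\int_t^\infty[1-F_1(u-d_1)][1-F_2(u-d_2)]\,du .$$

The two inequalities bound $d_1-t$ and $d_2-t$ from below, so the integral is at least a constant $2e_0>0$. Hence $p_{12}=0$ for $m<m_0+e_0$. It follows that

$$p_j=\Psi(m+r_j),\quad p_\emptyset=1-p_1-p_2\qquad\text{for }m<m_0, \tag{6}$$

$$p_1-p_2=1-2\Psi(k^*),\quad p_\emptyset=0\qquad\text{for }m_0<m<m_0+e_0, \tag{7}$$

where $k^*$ is the unique solution of

$$\mathbb E(v_1+m+k^*+\epsilon_1)^+-c_1=\mathbb E(v_2+m-k^*+\epsilon_2)^+-c_2 . \tag{8}$$

If $d_1=d_2$ and $m\to\infty$, the marginal benefit of each product given the other tends to $\mathbb E(\epsilon_1-\epsilon_2)^+\ge\underline\sigma/\sqrt\pi>\bar c$. So $p_{12}>0$ for large $m$. All four $P_A$ are thus positive, and continuity and compactness bound them away from zero on $\mathcal T$.

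*Step 3: passing to a limit.* Suppose the eigenvalue bound fails. Then there are points $\omega_i$ and unit vectors $\alpha_{(i)}$ with $\int_{\mathcal T}(\alpha_{(i)}'\Gamma(t;\omega_i))^2dt\to0$. Pass to a subsequence along which:

- $\omega_i\to\omega$ and $\alpha_{(i)}\to(\alpha_0,\alpha_1,\alpha_2,\alpha_3)\ne0$;
- $(v_1-v_2,\ c_1-c_2,\ \sigma_1-\sigma_2)/\rho\to(\dot v,\dot c,\dot\sigma)\ne0$;
- $(p_1-p_2)/\rho$ converges weak-* in $L^\infty(\mathbb R)$ to a function $\chi$.

Wherever the pointwise limit exists, $\chi$ equals it almost everywhere.

By bounded convergence, the function $\alpha_0+\alpha_1p_\emptyset+\alpha_2p_{12}+\alpha_3\chi$, evaluated at $\omega$, has mean zero under $N(-t,1/2)$ for $t\in\mathcal T$. This mean is analytic in $t$, so it vanishes for every $t$. Gaussian convolution is injective on bounded functions. Hence

$$\alpha_0+\alpha_1p_\emptyset+\alpha_2p_{12}+\alpha_3\chi=0\quad\text{almost everywhere}. \tag{9}$$

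*Step 4: the coefficients vanish.* If $r_1\ne r_2$, the functions $1,\Psi(m+r_1),\Psi(m+r_2)$ are linearly independent on $m<m_0$. Then (6) and (9) give $\alpha_0=\alpha_1=\alpha_3=0$.

Suppose instead that $r_1=r_2=r$. On $m<m_0$, (6) shows that $\chi$ is a multiple of $\Psi'(m+r)$, possibly zero. Since $1,\Psi,\Psi'$ are linearly independent there, $\alpha_0=\alpha_1=0$. To obtain $\alpha_3=0$, it suffices to show that $\chi$ does not vanish identically on $(m_0,m_0+e_0)$. There are two cases.

If $\rho(\omega)>0$ and $\chi$ vanishes on this interval, then $k^*=0$ there by (7). Differentiating (8) in $m$ gives $\Phi((v_1+m)/\sigma_1)=\Phi((v_2+m)/\sigma_2)$. This forces $\sigma_1=\sigma_2$ and $v_1=v_2$, and then $c_1=c_2$, a contradiction.

If $\rho(\omega)=0$, write $v$ and $\sigma$ for the common values and put $s=(v+m)/\sigma$. The implicit function theorem applied to (8), together with (7), gives

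$$\chi(m)=\Psi'(0)\,\frac{\dot v\,\Phi(s)-\dot c+\dot\sigma\,\varphi(s)}{\Phi(s)} . \tag{10}$$

This is not identically zero, because $\Phi,1,\varphi$ are linearly independent on every interval.

In all cases (9) reduces to $\alpha_2p_{12}=0$, so $\alpha_2=0$ as well. This contradiction proves the lemma. ∎

*Proof of the theorem.* Put $\delta=\|\theta_1-\theta_0\|$, which we may take to be positive. Given $X$, let $\omega^0$ and $\omega^1$ be the values of $\omega$ under the two parameters. They differ by at most $L\delta$. Using the true distribution of $T$, define

$$e_A=\mathbb E\big[P_A(T;\omega^0)-P_A(T;\omega^1)\mid X\big].$$

Then $|e_A|\le L\delta$, and the four $e_A$ sum to zero. When $\rho(\omega^1)>0$, define for $t\in\mathcal T$

$$g(t)=\Gamma(t;\omega^1)'\,\Sigma(\omega^1)^{-1}\Big(0,\ e_\emptyset,\ e_{12},\ \frac{e_1-e_2}{\rho(\omega^1)}\Big)' .$$

This function is measurable in $X$. It satisfies $\int_{\mathcal T}g=0$ and $\int_{\mathcal T}P_A(t;\omega^1)g(t)\,dt=e_A$ for all four sets. By Lemma 4, $|g|\le L\delta/\rho(\omega^1)$.

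Choose $L_1$ so large that $|g|$ is below the density bound in Assumption 4 whenever $\rho(\omega^1)\ge L_1\delta$. For such $X$, add $g$ to the density of $T$ on $\mathcal T$. The result is a density, it leaves $\Pr(|T|\le B\mid X)$ unchanged, and under $\theta_1$ it reproduces the true outcome probabilities exactly. For the remaining $X$, which I call exceptional, keep the true distribution of $T$.

Since $\rho(\omega^1)\ge|\sigma_1-\sigma_2|\ge D$, no $X$ is exceptional when $\delta\le D/L_1$. This proves (a).

In general, an exceptional $X$ has $|I^x(\theta_1)|,|I^z(\theta_1)|\le L\delta$. By Assumption 3(b), this has probability at most $L\delta^2$. At such an $X$, the outcome probabilities in the two models are bounded away from zero and differ by at most $L\delta$. Their Kullback–Leibler divergence is thus at most $L\delta^2$. The divergence between the two samples is at most $Ln\delta^4$, and Pinsker's inequality proves (b).

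Finally, move one coordinate of $\theta_0$ by $\delta=\kappa\max\{n^{-1/4},D\}$. For small $\kappa$ this can be done within $\Theta$. The two sample distributions are within $1/2$ in total variation, so the two expected errors of any estimator add up to at least $\delta/2$. ∎

## Appendix F: Proof of Proposition 1

### Proof of part (a)

Choose $\xi_1-\xi_2$ so that $v_1-v_2$ stays in a compact subinterval of $(\bar c-\underline c,\ \underline c)$. Take normal taste shocks with small variance. With probability at least $1-p_0/4$, the $d_j$ are then bounded and $d_1-d_2$ lies in a slightly larger compact subinterval.

Let $\epsilon_1$ and $\epsilon_2$ equal $-\lambda^{-3}$ with probabilities $\lambda$ and $\lambda^2$, and zero otherwise. For $-\lambda^{-5/2}\le T\le-\lambda^{-1/2}$ and $\lambda\to0$, the values $V(A)+T$ of the sets $\emptyset,\{1\},\{2\},\{1,2\}$ are, up to a uniform $o(1)$,

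$$T,\qquad d_1-c_1+\lambda T,\qquad d_2-c_2+\lambda^2T,\qquad d_1-c_1-c_2+\lambda^3T .$$

For small $\lambda$, the optimal set is therefore:

- $\{1\}$ at $T=-\lambda^{-1/2}$, because $d_1-d_2>\bar c-\underline c$;
- $\{2\}$ at $T=-\lambda^{-3/2}$, because $d_1-d_2<\underline c$;
- $\{1,2\}$ at $T=-\lambda^{-5/2}$.

The empty set is optimal for large positive $T$. All margins are uniformly positive, so they survive adding small normal noise to the match values. Lemma 3 applies.

### Proof of part (b)

Consider two consumers with the same taste shocks. Suppose the first chooses $\{1\}$ and the second, marked by primes, chooses $\{2\}$. Suppose also that $c_1'\le c_1$ and $c_2\le c_2'$. Put $e=(v_1'-v_2')-(v_1-v_2)$. I claim that

$$e\le c_1'+c_2-\min\{c_1,c_2'\}. \tag{11}$$

Adding a constant to $d_1',d_2',T'$ changes no choice, so assume $d_2'=d_2$ and $d_1'=d_1+e$. Let $U_j=d_j+\epsilon_j$ and $b_j(t)=\mathbb E(U_j-t)^+$. Each $b_j$ is convex, strictly decreasing and 1-Lipschitz.

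*Case $T'\le T$.* The second consumer does not add product 1. By Jensen's inequality,

$$c_1'\ge\mathbb E\big(U_1+e-\max\{U_2,T\}\big)^+\ge b_1\big(T+b_2(T)-e\big).$$

The first consumer's choice gives $b_1(T)\ge c_1+(b_2(T)-c_2)^+$. Hence

$$b_1(T)-b_1\big(T+b_2(T)-e\big)\ge c_1-c_1'+(b_2(T)-c_2)^+\ge0 .$$

Strict monotonicity gives $b_2(T)-e\ge0$, so the left side is at most $b_2(T)-e$. Thus $e\le c_1'+c_2-c_1$.

*Case $T'\ge T+e$.* Exchanging both the products and the consumers reduces this to the first case, and gives $e\le c_1'+c_2-c_2'$.

*Case $T<T'<T+e$.* Here

$$b_2(T')-c_2'<b_2(T)-c_2\le b_1(T)-c_1<b_1(T'-e)-c_1' .$$

The second consumer would prefer $\{1\}$ to $\{2\}$, so this case cannot occur. This proves (11).

Now let $X$ be near the corner of the support where $v_1-v_2$ is lowest and $(c_1,c_2)=(\bar c,\underline c)$. Let $X'$ be near the opposite corner. Then $c_1'\le c_1$ and $c_2\le c_2'$, and (11) fails because $R>2\underline c-\bar c$.

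The taste shocks that allow $\{1\}$ at $X$ for some outside option are therefore disjoint from those that allow $\{2\}$ at $X'$ for some outside option. Hence

$$P(\{1\}\mid X)+P(\{2\}\mid X')\le1 .$$

Both neighborhoods have positive probability. An interior $P$ that sets these two probabilities to $2/3$ is incompatible with $(\beta,\gamma)$. ∎

## Appendix G: Proof of Proposition 2

The product with the lower $d_j$ adds at most $\mathbb E(\epsilon_1-\epsilon_2)^+\le\bar\sigma/\sqrt\pi<\underline c$ to the other. So nobody searches both, and (7) holds for all $m>m_0$. There are five outcomes, each with positive probability: no search, or a search of one product with or without a purchase.

Let $R_j$ be the probability of buying $j$ given $\omega$ and $T=t$. In $\Gamma$, delete $P_{12}$ and append $R_1+R_2$ and $(R_1-R_2)/\rho$. Call their coefficients $\alpha_4$ and $\alpha_5$. Only Lemma 4 needs to be checked, since the rest of Appendix E is unchanged.

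Let $y=m+k$ for product 1 and $y=m-k$ for product 2. A searched product is bought with probability $\Phi_j(y)=\Phi((v_j+y)/\sigma_j)$, which is Lipschitz in $\omega$ uniformly in $y$. Steps 1 and 3 of Lemma 4 therefore apply and give the analogue of (9). If $\alpha_4=\alpha_5=0$, Step 4 shows that all coefficients vanish.

For $m<m_0$, the probabilities of searching and of buying $j$ given $m$ are the convolutions of $\Psi'$ with

$$\mathbb 1\{y>-r_j\}\qquad\text{and}\qquad \mathbb 1\{y>-r_j\}\,\Phi_j(y).$$

On this half-line, the limiting relation thus says that the Gaussian convolution of a signed measure vanishes. The measure has a bounded density, plus possibly an atom at $-r_1$ when $\rho(\omega)=0$. By analyticity and injectivity of Gaussian convolution, the measure is zero. There are three cases.

*Case $\rho(\omega)>0$ and $\Phi_1\neq\Phi_2$.* The functions $1,\Phi_1,\Phi_2$ are linearly independent for large $y$, so $\alpha_4=\alpha_5=0$.

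*Case $\rho(\omega)>0$ and $\Phi_1=\Phi_2$.* Large $y$ gives $\alpha_4=0$. Here $c_1\ne c_2$, so $r_1\ne r_2$. Between $-r_1$ and $-r_2$, the density is a constant plus $\pm\alpha_5\Phi_1/\rho$. Hence $\alpha_5=0$.

*Case $\rho(\omega)=0$.* Put $s=(v+y)/\sigma$. The density is $\alpha_0+\alpha_1$ for $y<-r_1$, and

$$\alpha_0-\alpha_1+2\alpha_4\Phi(s)+\alpha_5\,\varphi(s)(\dot v-\dot\sigma s)/\sigma\qquad\text{for }y>-r_1 .$$

Hence $\alpha_0=\alpha_1=\alpha_4=0$, and also $\alpha_5=0$ unless $\dot v=\dot\sigma=0$.

In the remaining situation only $\dot c$ is nonzero, so for $m>m_0$ the first-order difference between the products comes only from $k^*$. The relation there reads

$$\big[\alpha_3+\alpha_5\,\Phi((v+m)/\sigma)\big]\,\chi(m)=0 .$$

By (10), $\chi$ never vanishes on $m>m_0$. Hence $\alpha_3=\alpha_5=0$. ∎
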